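# Curvature-Free Local Fréchet Regression with Riemannian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel weights on a Riemannian manifold are often divided by the volume density in order to cancel the effect of curvature. We ask whether the risk of local Fréchet regression can then be bounded independently of curvature, and show that it cannot. For every $d\ge2$ and every large $n$, there is a complete metric on $\mathbb R^d$, with infinite injectivity radius and uniformly controlled volume growth, on which the volume-corrected local constant and local linear estimators have pointwise mean squared error at least $c/\log n$ over the whole usual bandwidth range. Curvature-free bounds are nevertheless possible. Without the correction, the local constant estimator attains the twice-smooth Euclidean rates, pointwise and uniformly, with constants common to all complete manifolds. For irregular designs and higher smoothness, we construct a local polynomial estimator whose regressors are signatures of broken geodesics. It attains the Euclidean rates for every integer smoothness order at least two. The geometry enters these upper bounds only through the dimension and a lower bound on the design mass of small balls.

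## 1 Introduction

Directions, rotations and covariance matrices are common predictors, and each is naturally modeled as a point of a Riemannian manifold. The metric on such a space is often chosen by the analyst. It is therefore useful to know which statistical guarantees hold simultaneously for all metrics.

Petersen and Müller (2019) introduced local Fréchet regression for metric-space responses and Euclidean predictors. Uniform rates were obtained by Chen and Müller (2022), and nonasymptotic bounds by Schötz (2022). Im and Jeon (2026) extended the local constant and local linear estimators to predictors on a complete $d$-dimensional manifold. Following Pelletier (2005, 2006), they divide the kernel by the volume density $\theta_x$, which gives the leading local moments their Euclidean form. They obtain Euclidean rates on each fixed manifold, with constants that involve bounds on $\theta_x$. In their experiments, the corrected local constant estimator is almost indistinguishable from an uncorrected one modeled on Tucker and Wu (2025).

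Other results beyond first-order smoothness also depend on the geometry. Cheng and Wu (2013) analyze local linear regression on a fixed submanifold. The finite-sample bounds of Wu and Wu (2022) and of Bae and Polonik (2026) have manifold-dependent constants. For density estimation, Berenfeld and Hoffmann (2021) obtain uniformity over submanifolds by bounding the reach and the derivatives of the exponential map. Bounds expressed through the masses of balls are familiar for Lipschitz regression functions (Kpotufe, 2011), where no cancellation of the linear term is needed.

This leaves two questions. Does the volume-density correction make the risk independent of curvature? If not, does any estimator attain the Euclidean pointwise and uniform rates, beyond first order, without a curvature bound? We answer both, in three parts.

First, the corrected estimators fail in every dimension $d\ge2$, even with uniform design, a constant regression function, bounded volume and infinite injectivity radius. Their worst-case risk is bounded away from zero at any prescribed bandwidth. It is at least $c/\log n$ even when the bandwidth is chosen with knowledge of the manifold.

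Second, for a smooth design density, deleting the correction repairs the local constant estimator. A geodesic ball can be very asymmetric in normal coordinates, but an integration by parts shows that functions with bounded Hessian detect this asymmetry only at order $h^2$.

Third, for any degree $p\ge1$, we construct frame-invariant weights with bias $O(h^{p+1})$ and Euclidean variance. They require no design density and may be used beyond the injectivity radius. For $p=1$ they are nonnegative with high probability.

Several ingredients are borrowed. The integration by parts uses the shadow kernel of the mean-shift literature (Fukunaga and Hostetler, 1975; Cheng, 1995). Unrolling paths onto a tangent space was used in statistics by Jupp and Kent (1987). Signatures are due to Chen (1957), and choosing weights to reproduce a truncated signature is the principle behind the cubature of Lyons and Victoir (2004). Offsetting positive curvature by negative curvature to avoid conjugate points goes back to Gulliver (1975).

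Section 2 fixes the geometric notation, and Section 3 defines the estimators. Section 4 contains the conditions and theorems, and Section 5 discusses their scope. The proofs are in Appendices A–D.

## 2 Preliminaries on Riemannian Geometry

Let $\mathcal M$ be a smooth, connected, complete $d$-dimensional Riemannian manifold without boundary. Its distance is $d_{\mathcal M}$, its volume measure is $v_g$, and its open balls are $B(x,r)$. For compact $\mathcal K\subset\mathcal M$, write $\mathcal K^\rho=\{z:d_{\mathcal M}(z,\mathcal K)\le\rho\}$.

### 2.1 Logarithmic Map and Volume Density

We write $\mathrm{Log}_x(z)$ for a shortest vector $v$ with $\mathrm{Exp}_x(v)=z$, chosen in a Borel manner when it is not unique. Below the injectivity radius, the volume density $\theta_x$ is defined by $dv_g(z)=\theta_x(z)\,dv$, where $z=\mathrm{Exp}_x(v)$.

Croke (1980, Proposition 14) proved that there is $c_d>0$, depending only on $d$, such that

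$$
v_g\{B(x,r)\}\ge c_dr^d,\qquad x\in\mathcal M,\quad 0<r\le i(\mathcal M)/2, \tag{2.1}
$$

where $i(\mathcal M)$ is the injectivity radius of $\mathcal M$.

### 2.2 Broken Geodesics and Signatures

Vectors $v_1,\dots,v_m\in T_x\mathcal M$ determine a *broken geodesic* from $x$. At step $j$, transport $v_j$ parallelly along the path already drawn, and follow the resulting geodesic for unit time. Equivalently, the path is obtained by rolling the Euclidean polygon with sides $v_1,\dots,v_m$ onto $\mathcal M$.

Fix $p\ge1$ and let $\mathbb T_x=\bigoplus_{j=0}^p(T_x\mathcal M)^{\otimes j}$, with the induced inner product. Multiply elements by the tensor product and discard terms of degree above $p$. The unit is denoted by $\mathbf 1$. The *signature* of the broken geodesic is

$$
S(v_1,\dots,v_m)=e^{v_1}\cdots e^{v_m},\qquad e^v=\sum_{j=0}^p\frac{v^{\otimes j}}{j!}.
$$

Covariant derivatives follow the convention $\nabla^{j+1}\phi(v,\cdot)=\nabla_v\nabla^j\phi$, and $\|\nabla^j\phi\|$ is the operator norm of a multilinear form. These tensors need not be symmetric when $j\ge3$, which is why we use the full tensor algebra.

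## 3 Problem Setting and Estimators

### 3.1 Problem Setting

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathcal M\times\mathbb M$, where $n\ge2$ and $(\mathbb M,d_{\mathbb M})$ is a compact metric space. For a fixed version of the conditional law, put

$$
M_\oplus(x,y)=\mathbb E[d_{\mathbb M}^2(Y,y)\mid X=x],\qquad m_\oplus(x)=\operatorname*{argmin}_{y\in\mathbb M}M_\oplus(x,y).
$$

Each estimator below is a measurable minimizer of

$$
y\mapsto\sum_{i=1}^nw_i(x)\,d_{\mathbb M}^2(Y_i,y), \tag{3.1}
$$

with weights that depend only on the predictors and sum to one. If such weights are not defined, the estimator equals a fixed point of $\mathbb M$. Let $K$ be a kernel profile and $h$ a bandwidth.

### 3.2 Volume-Corrected Estimators

Suppose $h<i(\mathcal M)$. Put $v_i=\mathrm{Log}_x(X_i)/h$ and $\mathcal L_i=K(\|v_i\|)/\theta_x(X_i)$, with $\mathcal L_i=0$ outside the window. Let $a(v)$ list the monomials of degree at most $s$ in orthonormal coordinates, beginning with $1$. Define $\hat m_{h,s}(x)$ by the weights

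$$
w_i(x)=\mathcal L_i\,e_1^\top\mathbf H^{-1}a(v_i),\qquad \mathbf H=\sum_{j=1}^n\mathcal L_j\,a(v_j)a(v_j)^\top. \tag{3.2}
$$

For $s=0$ and $s=1$, these are the two estimators of Im and Jeon (2026).

### 3.3 Uncorrected Local Constant Estimator

For $z\in\mathcal M$ and $\ell>0$, let

$$
T^\ell(z)=\sum_{j=1}^nK\{d_{\mathcal M}(z,X_j)/\ell\},\qquad \omega_i^\ell(z)=\frac{K\{d_{\mathcal M}(z,X_i)/\ell\}}{T^\ell(z)},
$$

with $\omega^\ell(z)=0$ if $T^\ell(z)=0$. The estimator $\hat m^{\rm LC}_h(x)$ uses $w_i(x)=\omega_i^h(x)$ when $T^h(x)>0$.

### 3.4 Developed Local Polynomial Estimator

Observations that are well spread over $\mathcal M$ can be badly spread in normal coordinates. We therefore fix a well-spread family of paths first, and extend each path by one short segment to reach the data.

Let $\varepsilon=\varepsilon(d,p)\in(0,1)$ be the constant in Lemma A.3. Let $\nu$ be the law of $u=(u_1,\dots,u_p)$, where the $u_j$ are independent and uniform on the unit ball of $T_x\mathcal M$. Denote by $z_u$ the endpoint of the broken geodesic with steps $hu_1,\dots,hu_p$, and by $P_u$ parallel transport along it. Appending the step

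$$
h\,v_i(u)=P_u^{-1}\mathrm{Log}_{z_u}(X_i)
$$

gives a broken geodesic ending at $X_i$. Average the rescaled signatures over the observations near $z_u$:

$$
\bar S(u)=\sum_{i=1}^n\omega_i^{\varepsilon h}(z_u)\,S\{u_1,\dots,u_p,v_i(u)\}.
$$

For real responses, we would regress the local averages $\sum_i\omega_i^{\varepsilon h}(z_u)Y_i$ on $\bar S(u)$ by least squares in $L_2(\nu)$. The intercept is $\sum_iw_i(x)Y_i$, where

$$
\hat\Sigma=\int\bar S\bar S^\top d\nu,\qquad q(u)=\langle\mathbf 1,\hat\Sigma^{-1}\bar S(u)\rangle,\qquad w_i(x)=\int q(u)\,\omega_i^{\varepsilon h}(z_u)\,d\nu(u). \tag{3.3}
$$

Inserting these weights into (3.1) defines the *developed estimator* $\hat m^{\rm Dev}_{h,p}(x)$. The construction uses neither a frame nor the volume density. In Euclidean space with $p=1$, it is a linear fit to local averages of the data.

## 4 Nonasymptotic Theory

Fix a compact set $\mathcal K\subset\mathcal M$ and an integer $p\ge1$. The constants $c,C>0$ may depend on $d$, $p$, $K$ and the numerical constants in the conditions below. They do not otherwise depend on $\mathcal M$, $\mathcal K$, $\mathbb M$, the law of $(X,Y)$, $n$ or $h$. Nonmeasurable suprema are handled by outer expectation.

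### 4.1 Pointwise Convergence Rate

**Condition K1.** The function $K:[0,\infty)\to[0,1]$ is Lipschitz and nonincreasing, with $K(1/2)>0$ and $K(1)=0$.

**Condition B1.** The bandwidth satisfies $n^{-1/d}\le h\le1/(2p+2)$.

**Condition D1.** There is $f_0>0$ such that $\mathbb P\{X\in B(z,r)\}\ge f_0r^d$ for all $z\in\mathcal K^{1/2}$ and $0<r\le1/2$.

By (2.1), Condition D1 holds whenever $i(\mathcal M)\ge1$ and $X$ has a density bounded below on $\mathcal K^1$. The constant $f_0$ then depends only on $d$ and that lower bound. Thus the condition conceals no curvature assumption.

**Condition D2.** For all $y,y'\in\mathbb M$, the function $\phi_{y,y'}=M_\oplus(\cdot,y)-M_\oplus(\cdot,y')$ is $C^{p+1}$ near $\mathcal K^1$, and on $\mathcal K^1$,

$$
\max\{\|\nabla\phi_{y,y'}\|,\ \|\nabla^{p+1}\phi_{y,y'}\|\}\le L\,d_{\mathbb M}(y,y').
$$

**Condition D3.** Near $\mathcal K^1$, the predictor has a $C^1$ density $f$ with $\|\nabla f\|\le Lf$.

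Condition D2 holds if the conditional laws have densities with respect to $P_Y$ whose derivatives in the predictor, up to order $p+1$, are continuous and uniformly bounded. Im and Jeon (2026) use an assumption of this type with $p=1$. Condition D3 is needed only for the local constant estimator.

**Condition M1.** The compact space $\mathbb M$ has diameter at most $D$.

**Condition M2.** There is $C_\oplus>0$ such that, for $x\in\mathcal K$ and $y\in\mathbb M$,

$$
M_\oplus(x,y)-M_\oplus\{x,m_\oplus(x)\}\ge C_\oplus d_{\mathbb M}^2\{y,m_\oplus(x)\}.
$$

**Condition M3.** For independent uniform signs $\sigma_i$, all $y_0,\dots,y_n\in\mathbb M$, all $w\in\mathbb R^n$ and all $\delta>0$,

$$
\mathbb E\sup_{d_{\mathbb M}(y,y_0)\le\delta}\Big|\sum_{i=1}^n\sigma_iw_i\{d_{\mathbb M}^2(y_i,y)-d_{\mathbb M}^2(y_i,y_0)\}\Big|\le J\delta\|w\|_2.
$$

On a bounded space, Condition M2 combines the usual separation condition with a local quadratic margin. No margin is imposed on a weighted objective. Condition M3 follows from Dudley's inequality if the local entropy integral of Im and Jeon (2026) is bounded over all centers and radii. Expanding the square shows that it also holds, with $J=3D$, for subsets of Hilbert spaces. This includes $\mathcal W_2([a,b])$.

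**Theorem 4.1 (Pointwise convergence rate).** *Assume Conditions K1, B1, D1, D2 and M1–M3. Then*

$$
\sup_{x\in\mathcal K}\mathbb E\,d_{\mathbb M}^2\{\hat m^{\rm Dev}_{h,p}(x),m_\oplus(x)\}\le C\Big(h^{2p+2}+\frac1{nh^d}\Big).
$$

*If $p=1$ and Condition D3 also holds, the same bound holds for $\hat m_h^{\rm LC}$.*

### 4.2 Uniform Convergence Rate

The uniform bound needs no further condition. In particular, it requires no frame cover and no VC-type assumption.

**Theorem 4.2 (Uniform convergence rate).** *Assume Conditions K1, B1, D1, D2 and M1–M3. Then*

$$
\mathbb E\sup_{x\in\mathcal K}d_{\mathbb M}^2\{\hat m^{\rm Dev}_{h,p}(x),m_\oplus(x)\}\le C\Big(h^{2p+2}+\frac{\log n}{nh^d}\Big).
$$

*If $p=1$ and Condition D3 also holds, the same bound holds for $\hat m_h^{\rm LC}$.*

Balancing the terms gives the squared-error rates

$$
n^{-(2p+2)/(2p+2+d)}\qquad\text{and}\qquad(\log n/n)^{(2p+2)/(2p+2+d)}.
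$$

These are the minimax rates for Euclidean predictors (Stone, 1980, 1982). Since Euclidean models are included, the rates cannot be improved in general, and allowing all complete manifolds costs only a constant factor.

### 4.3 Failure of the Volume-Density Correction

Let $\mathfrak M_d$ be the class of complete pointed manifolds $(\mathcal M,x)$, diffeomorphic to $\mathbb R^d$, with $i(\mathcal M)=\infty$ and $\theta_x\le600$. Every ball about $x$ then has at most $600$ times the Euclidean volume. On such a manifold, consider the model

$$
X\sim\mathrm{Unif}\{B(x,2)\},\qquad Y\sim\mathrm{Unif}\{-1,1\}\ \text{ independent of }X,\qquad\mathbb M=[-1,1]. \tag{4.1}
$$

Here $m_\oplus\equiv0$. With $\mathcal K=\{x\}$, Conditions D1–D3 and M1–M3 hold for every $p$, with constants depending only on $d$. Theorem 4.1 therefore applies uniformly over $\mathfrak M_d$.

**Theorem 4.3 (Lower bound for the corrected estimators).** *Let $d\ge2$ and $s\ge0$, and assume Condition K1. There are $c,k_0>0$, depending only on $d$, $s$ and $K$, such that the following statements hold in model (4.1).*

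*(a) For every $n\ge k_0$, there is $(\mathcal M,x)\in\mathfrak M_d$ such that*

$$
\inf_{(k_0/n)^{1/d}\le h\le1}\mathbb E\,|\hat m_{h,s}(x)-m_\oplus(x)|^2\ge\frac c{\log n}.
$$

*(b) For every $n$ and $h\le1$ with $nh^d\ge k_0$, there is $(\mathcal M,x)\in\mathfrak M_d$ such that*

$$
\mathbb E\,|\hat m_{h,s}(x)-m_\oplus(x)|^2\ge c.
$$

For smaller bandwidths, the window is empty with probability bounded away from zero. The restriction $d\ge2$ is necessary because $\theta_x\equiv1$ on a curve.

**Remark 4.1 (Mechanism).** In part (b), a fixed proportion of the geodesics leaving $x$ is squeezed into a region containing $O(1)$ observations. The correction assigns weight according to initial directions, so these few observations receive a fixed share of the total. The geometric difficulty is to produce this squeezing without conjugate points and without increasing the volume by an unbounded factor.

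## 5 Discussion and Future Work

The volume-density correction makes the expected local moments Euclidean, but it places $\theta_x^{-1}$ in their variances. Theorem 4.3 shows that injectivity radius and volume do not control this cost. Theorems 4.1 and 4.2 show that it can be avoided without any loss in the order of the bias.

The metrics in Theorem 4.3 vary with $n$ and have very large curvature near $x$. The theorem is thus compatible with the fixed-manifold results of Im and Jeon (2026) and with their experiments. It concerns nonrandom bandwidths, which in part (a) may depend on the whole model.

We have not optimized $\varepsilon(d,p)$ or studied the developed estimator numerically. For computation, $\nu$ can be replaced by a finitely supported law for which the matrix $\Sigma$ in Lemma A.3 is nonsingular. The proofs of the risk bounds are unchanged, although frame invariance is then lost.

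One intermediate estimator remains unresolved. We do not know whether local linear regression in normal coordinates, with the correction deleted, has curvature-free pointwise risk under bounds on the design density, injectivity radius and volume.

# Appendix

Throughout the appendices, $k=nh^d$.

## A Auxiliary Geometric Results

**Lemma A.1 (Uncorrected kernel averages).** *Assume Conditions K1 and D3. Let $x\in\mathcal K^{1/2}$ and $h\le1/2$, and write $K_x(z)=K\{d_{\mathcal M}(x,z)/h\}$. If $\phi$ is $C^2$ near $\mathcal K^1$ and $\|\nabla\phi\|,\|\nabla^2\phi\|\le1$ on $\mathcal K^1$, then*

$$
\big|\mathbb E[K_x(X)\{\phi(X)-\phi(x)\}]\big|\le\tfrac12(d+L+1)\,h^2\,\mathbb EK_x(X).
$$

*Proof.* Define

$$
F(z)=h^2\int_{d_{\mathcal M}(x,z)/h}^\infty tK(t)\,dt.
$$

This function is Lipschitz and compactly supported. Monotonicity of $K$ gives $0\le F\le h^2K_x/2$. Outside the cut locus of $x$, which is a null set, $\nabla F(z)=K_x(z)\,\mathrm{Log}_z(x)$.

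Expand $\phi$ about $z$ along a minimizing geodesic to $x$. On the support of $K_x$,

$$
|\phi(x)-\phi(z)-\langle\nabla\phi(z),\mathrm{Log}_z(x)\rangle|\le h^2/2.
$$

By the divergence theorem, the linear term contributes

$$
\int\langle\nabla\phi,\nabla F\rangle f\,dv_g=-\int F\,\{f\Delta\phi+\langle\nabla f,\nabla\phi\rangle\}\,dv_g.
$$

Its absolute value is at most $(d+L)(h^2/2)\,\mathbb EK_x(X)$. Adding the remainder proves the claim. ∎

**Lemma A.2 (Taylor expansion along broken geodesics).** *Let a broken geodesic from $x$ have steps $v_1,\dots,v_m$, length $l$ and endpoint $z$. If $\phi$ is $C^{p+1}$ near the path and $\|\nabla^{p+1}\phi\|\le1$ on it, then*

$$
\Big|\phi(z)-\sum_{j=0}^p\nabla^j\phi(x)[S_j]\Big|\le\frac{l^{p+1}}{(p+1)!},
$$

*where $S_j$ is the component of degree $j$ of $S(v_1,\dots,v_m)$.*

*Proof.* This is the classical iterated-integral expansion. Parametrize the path by arclength. Let $\xi(t)$ and $\Phi_j(t)$ be its velocity and the tensor $\nabla^j\phi$, transported back to $x$ along the path. Away from the corners, $\Phi_j'(t)=\Phi_{j+1}(t)(\xi(t),\cdot)$. Repeated integration gives

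$$
\begin{aligned}
\phi(z)={}&\sum_{j=0}^p\Phi_j(0)\Big[\int_{0<t_1<\dots<t_j<l}\xi(t_1)\otimes\dots\otimes\xi(t_j)\,dt\Big]\\
&+\int_{0<t_1<\dots<t_{p+1}<l}\Phi_{p+1}(t_1)\{\xi(t_1),\dots,\xi(t_{p+1})\}\,dt.
\end{aligned}
$$

Since $\xi$ is constant on each step, the bracketed integral is $S_j$. The last integral is bounded by the volume of its simplex. ∎

**Lemma A.3 (Reproduction by the developed weights).** *There are $\varepsilon\in(0,1)$ and $Q\ge1$, depending only on $d$ and $p$, with the following property. Suppose that*

$$
\pi_x:=\nu\{u:T^{\varepsilon h}(z_u)=0\}\le\varepsilon.
$$

*Then the weights (3.3) are defined, $|q|\le Q$ and $\sum_iw_i(x)=1$. If $\|\nabla^{p+1}\phi\|\le1$ on the closed ball of radius $(p+1)h$ about $x$, then*

$$
\Big|\sum_iw_i(x)\phi(X_i)-\phi(x)\Big|\le Q\,\frac{\{(p+1)h\}^{p+1}}{(p+1)!}. \tag{A.1}
$$

*For $p=1$, the weights are nonnegative.*

*Proof.* Put $\Sigma=\int S(u)S(u)^\top d\nu(u)$. In orthonormal coordinates, this matrix depends only on $d$ and $p$.

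We claim that it is positive definite. Suppose a linear functional annihilates $e^{u_1}\cdots e^{u_p}$ for $\nu$-almost every $u$. The resulting polynomial in $u$ vanishes identically. Its part that is linear in each of $u_1,\dots,u_j$ and constant in the other variables is the value of the functional at $u_1\otimes\dots\otimes u_j$. Such tensors, for $0\le j\le p$, span $\mathbb T_x$, so the functional is zero.

If $\omega_i^{\varepsilon h}(z_u)>0$, then $\|v_i(u)\|\le\varepsilon$. Hence $\|\bar S(u)-S(u)\|\le C\varepsilon$ whenever $T^{\varepsilon h}(z_u)>0$, while $\bar S(u)=0$ otherwise. It follows that $\|\hat\Sigma-\Sigma\|\le C\varepsilon$, with $C=C(d,p)$. For small $\varepsilon$, this bounds $\hat\Sigma^{-1}$ and $q$.

By construction,

$$
\int q(u)\bar S(u)\,d\nu(u)=\mathbf 1. \tag{A.2}
$$

The component of degree zero gives $\sum_iw_i(x)=1$. Let $\beta$ be the functional on $\mathbb T_x$ with components $h^j\nabla^j\phi(x)$. Lemma A.2 gives, for every $u$,

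$$
\Big|\sum_i\omega_i^{\varepsilon h}(z_u)\phi(X_i)-\beta\{\bar S(u)\}\Big|\le\frac{\{(p+1)h\}^{p+1}}{(p+1)!}.
$$

Integrate against $q\,d\nu$ and use (A.2) with $\beta(\mathbf 1)=\phi(x)$ to obtain (A.1).

For $p=1$, we have $\Sigma=\operatorname{diag}\{1,\mathbf I/(d+2)\}$. Thus $q(u)=1+O(\varepsilon)$ whenever $T^{\varepsilon h}(z_u)>0$, and this is positive for small $\varepsilon$. ∎

## B Proof of the Pointwise Convergence Rate

Let $\mathcal F$ consist of the $C^{p+1}$ functions near $\mathcal K^1$ with $\|\nabla\phi\|,\|\nabla^{p+1}\phi\|\le1$ on $\mathcal K^1$. For weights supported on observations in $\mathcal K^1$, define

$$
\begin{aligned}
b_x(w)&=\sup_{\phi\in\mathcal F}\Big|\sum_iw_i\phi(X_i)-\phi(x)\Big|,\\
Z_w(y,y_0)&=\sum_iw_i\{d_{\mathbb M}^2(Y_i,y)-d_{\mathbb M}^2(Y_i,y_0)-\phi_{y,y_0}(X_i)\},\\
N_\kappa(w,y_0)&=\sup_{y\in\mathbb M}\{|Z_w(y,y_0)|-\kappa\,d_{\mathbb M}^2(y,y_0)\}.
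\end{aligned}
$$

**Lemma B.1 (Weighted Fréchet minimizers).** *Assume Conditions D2 and M1–M3.*

*(i) If $x\in\mathcal K$, $\sum_iw_i=1$ and $\hat y$ minimizes (3.1), then*

$$
d_{\mathbb M}^2\{\hat y,m_\oplus(x)\}\le C\big[b_x(w)^2+N_{C_\oplus/2}\{w,m_\oplus(x)\}\big].
$$

*(ii) If $w$ depends only on the predictors, then for fixed $y_0$, $\kappa>0$ and $t\ge1$,*

$$
\mathbb P\{N_\kappa(w,y_0)>C_\kappa t\|w\|_2^2\mid X_1,\dots,X_n\}\le e^{-t}.
$$

*Proof.* For (i), put $\delta=d_{\mathbb M}\{\hat y,m_\oplus(x)\}$. Comparing the objective at $\hat y$ and at $m_\oplus(x)$ gives

$$
0\ge C_\oplus\delta^2-Lb_x(w)\delta-\tfrac12C_\oplus\delta^2-N_{C_\oplus/2}\{w,m_\oplus(x)\},
$$

and the claim follows.

For (ii), condition on the predictors and assume $w\ne0$. Let $Z^\delta$ be the supremum of $|Z_w(y,y_0)|$ over $d_{\mathbb M}(y,y_0)\le\delta$. Symmetrization and Condition M3 give $\mathbb EZ^\delta\le2J\delta\|w\|_2$. Changing $Y_i$ changes $Z^\delta$ by at most $4D\delta|w_i|$. The bounded-differences inequality yields

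$$
\mathbb P\{Z^\delta>\delta\|w\|_2(2J+4D\sqrt\tau)\}\le e^{-2\tau}.
$$

Apply this with $\delta_j=2^j\sqrt t\,\|w\|_2$ and $\tau=2^jt$, for all $j\ge0$. Outside an event of probability at most $\sum_je^{-2^{j+1}t}\le e^{-t}$, we have $Z^{\delta_j}\le C\delta_j^{3/2}\delta_0^{1/2}$ for every $j$. Monotonicity and Young's inequality then give, for every $\delta$,

$$
Z^\delta\le C(\delta^{3/2}\delta_0^{1/2}+\delta_0^2)\le\kappa\delta^2+C_\kappa\delta_0^2.\qquad∎
$$

**Lemma B.2 (Local windows).** *Assume Conditions K1, B1 and D1. There is $c_1>0$ such that, for $z\in\mathcal K^{1/2}$ and $\ell\in\{h,\varepsilon h\}$,*

$$
\mathbb P\{T^\ell(z)<c_1k\}\le e^{-c_1k},\qquad\mathbb E\|\omega^\ell(z)\|_2^2\le C/k. \tag{B.1}
$$

*If $p=1$, Condition D3 holds and $1\le t\le c_1k$, then with probability at least $1-Ce^{-t}$,*

$$
T^h(z)\ge c_1k,\qquad b_z\{\omega^h(z)\}\le C\big(h^2+\sqrt{t/k}\big). \tag{B.2}
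$$

*Proof.* Put $K_i=K\{d_{\mathcal M}(z,X_i)/\ell\}$ and $\mu=n\mathbb EK_1$. Condition D1 gives $\mu\ge nK(1/2)f_0(\ell/2)^d\ge8c_1k$ for a suitable $c_1$. Chernoff's inequality gives $\mathbb P\{T^\ell(z)<\mu/2\}\le e^{-\mu/8}$. Since $0\le K_i\le1$,

$$
\|\omega^\ell(z)\|_2^2\le\min\{1,1/T^\ell(z)\}. \tag{B.3}
$$

This proves (B.1).

For (B.2), take $\ell=h$, and put $V_i=\mathrm{Log}_z(X_i)$ and $\bar V=\mathbb E[K_1V_1]/\mathbb EK_1$. Taylor expansion at $z$, combined with Lemma A.1, shows that

$$
|\langle\nabla\phi(z),\bar V\rangle|\le Ch^2,\qquad\phi\in\mathcal F.
$$

Applying the same expansion to the observations gives

$$
b_z\{\omega^h(z)\}\le Ch^2+\frac{\|\sum_iK_i(V_i-\bar V)\|}{T^h(z)}.
$$

The summands are centered and bounded in norm by $2h$. Their second moments sum to at most $4h^2\mu$. Since $t\le\mu$, coordinatewise Bernstein inequalities bound the numerator by $Ch\sqrt{\mu t}$ with probability at least $1-2de^{-t}$. Intersecting with $\{T^h(z)\ge\mu/2\}$ proves (B.2). ∎

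*Proof of Theorem 4.1.* Fix $x\in\mathcal K$. By Condition B1, all paths contributing to (3.3) lie in $\mathcal K^{1/2}$. Fubini's theorem and (B.1) give $\mathbb E\pi_x\le e^{-c_1k}$. Hence $\mathbb P(\pi_x>\varepsilon)\le C/k$, and this event contributes at most $CD^2/k$ to the risk.

On $\{\pi_x\le\varepsilon\}$, Lemma A.3 and Jensen's inequality give

$$
b_x(w)\le Ch^{p+1},\qquad\|w\|_2^2\le Q^2\int\|\omega^{\varepsilon h}(z_u)\|_2^2\,d\nu(u).
$$

By Lemma B.1, the conditional risk is at most $C\{b_x(w)^2+\|w\|_2^2\}$. Taking expectations and using (B.1) proves the first assertion.

For the local constant estimator, Lemma B.1, (B.2) and (B.3) give

$$
\mathbb P\big[d_{\mathbb M}^2\{\hat m_h^{\rm LC}(x),m_\oplus(x)\}>C(h^4+t/k)\big]\le Ce^{-t},\qquad1\le t\le c_1k.
$$

For $t>c_1k$, the probability is zero once $C\ge D^2/c_1$. Integration over $t\ge1$ completes the proof. ∎

## C Proof of the Uniform Convergence Rate

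The developed weights may vary rapidly with $x$. We do not need to control this variation, because they are mixtures, with bounded coefficients, of local constant weights.

*Proof of Theorem 4.2.* Put $t=(6d+1)\log n$. We may assume that $k\ge C_0t$ for a large constant $C_0$, since otherwise Condition M1 gives the result. Let $\ell=\varepsilon h$ for the developed estimator and $\ell=h$ for the local constant estimator. Set $\kappa=C_\oplus/(4Q)$ and $r=h/n^2\ge n^{-3}$.

Choose maximal $r$-separated sets $\mathcal N\subset\mathcal K^{1/2}$ and $\mathcal N'\subset\mathcal K$. The balls of radius $r/2$ about either set are disjoint. By Condition D1, each set therefore has at most $Cn^{3d}$ points. Lemmas B.1 and B.2 and a union bound give an event $\mathcal E$, of probability at least $1-C/n$, on which

$$
T^\ell(z')\ge c_1k,\qquad N_\kappa\{\omega^\ell(z'),m_\oplus(x')\}\le Ct/k\qquad(z'\in\mathcal N,\ x'\in\mathcal N'). \tag{C.1}
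$$

In the local constant case, we also include (B.2) for all $z'\in\mathcal N$ in $\mathcal E$.

Work on $\mathcal E$. Given $z\in\mathcal K^{1/2}$ and $x\in\mathcal K$, choose net points $z'$ and $x'$ within distance $r$. By Condition K1, replacing $z'$ by $z$ changes the $n$ kernel values by a total of at most $Cnr/\ell\le C/n$. Thus

$$
T^\ell(z)>0,\qquad\|\omega^\ell(z)-\omega^\ell(z')\|_1\le C/n. \tag{C.2}
$$

Next put $y=m_\oplus(x)$ and $y'=m_\oplus(x')$. Conditions M2 and D2 give

$$
2C_\oplus d_{\mathbb M}^2(y,y')\le\phi_{y',y}(x)-\phi_{y',y}(x')\le Lr\,d_{\mathbb M}(y,y'),
$$

so $d_{\mathbb M}(y,y')\le C/n$.

The process $Z_w$ is linear in $w$ and satisfies

$$
|Z_w|\le2D^2\|w\|_1,\qquad|Z_w(\cdot,y)-Z_w(\cdot,y')|\le4D\,d_{\mathbb M}(y,y')\|w\|_1.
$$

Together with $d_{\mathbb M}^2(\cdot,y')\le2d_{\mathbb M}^2(\cdot,y)+2d_{\mathbb M}^2(y,y')$ and $k\le n$, these bounds extend (C.1) to

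$$
N_{2\kappa}\{\omega^\ell(z),m_\oplus(x)\}\le Ct/k\qquad(z\in\mathcal K^{1/2},\ x\in\mathcal K). \tag{C.3}
$$

For the developed estimator, (C.2) shows that $\pi_x=0$ for every $x\in\mathcal K$. Lemma A.3 gives $b_x(w)\le Ch^{p+1}$ and $|q|\le Q$. Since $Z_w=\int q(u)Z_{\omega^\ell(z_u)}\,d\nu(u)$, (C.3) implies $N_{C_\oplus/2}\{w,m_\oplus(x)\}\le Ct/k$.

For the local constant estimator, take $z=x$. The gradient bound in the definition of $\mathcal F$ and (C.2) give

$$
b_x\{\omega^h(x)\}\le b_{z'}\{\omega^h(z')\}+C/n\le C\big(h^2+\sqrt{t/k}\big).
$$

In both cases, Lemma B.1(i) bounds the squared error by $C(h^{2p+2}+t/k)$, simultaneously for all $x\in\mathcal K$. The complement of $\mathcal E$ contributes at most $CD^2/n$. ∎

## D Proof of the Lower Bound

### D.1 Surfaces with Prescribed Volume Density

Set $\Lambda=600$, $\gamma=10^{-5}$ and $\alpha_0=10^{-6}$. Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Let

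$$
\eta(r)=c_\gamma\zeta(r)r^{-1-\gamma},
$$

normalized to have integral one. Then $\gamma\le c_\gamma\le2\gamma$. Define $A$ by $A(0)=0$ and $A'(r)=\int_r^\infty\eta$.

The function $A$ is concave, equals $r$ on $[0,1]$, and satisfies $A(r)/r\downarrow0$ as $r\to\infty$. Monotonicity of $\zeta$ gives $r\eta\le\gamma A'$, and hence $(rA')'\ge(1-\gamma)A'$. Consequently,

$$
(1-\gamma)A\le rA'\le A\le r,\qquad\eta/A\le\gamma/r^2. \tag{D.1}
$$

**Proposition D.1.** *Let $\vartheta:\mathbb R/2\pi\mathbb Z\to[0,\Lambda]$ be any smooth function equal to $\Lambda$ outside $(-2\alpha_0,2\alpha_0)$. In polar coordinates $(r,\alpha)$ on $\mathbb R^2$, the metric*

$$
dr^2+G(r,\alpha)^2d\alpha^2,\qquad G=A+\vartheta(\alpha)(r-A),
$$

*is smooth and complete and has infinite injectivity radius.*

*Proof.* The metric is Euclidean for $r\le1$, and $G>0$ for $r>0$. Since $r$ is the distance from the origin, the metric is complete. It suffices to exclude conjugate points. Every exponential map is then a covering of $\mathbb R^2$, and hence a diffeomorphism.

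Call $\{|\alpha|<2\alpha_0\}$ the *sector*. The Gaussian curvature is $\varkappa=-G_{rr}/G=(1-\vartheta)\eta/G$. Its positive part $\varkappa_+$ vanishes outside the sector and for $r\le1$. By (D.1),

$$
\varkappa_+\le\eta/G\le\gamma/r^2,\qquad|\varkappa|\le\Lambda\gamma/r^2. \tag{D.2}
$$

The function $\bar G=A+\Lambda(r-A)$ is convex and satisfies $r\le\bar G\le\Lambda r$. For each $\alpha$, the function $G$ is a convex combination of $A$ and $\bar G$. Therefore

$$
\frac1{2r}\le\frac{A'}A\le\frac{G_r}G\le\frac{\bar G'}{\bar G},\qquad0<G_r\le\Lambda, \tag{D.3}
$$

and $G_r\ge1$ outside the sector.

*Step 1: the course of a geodesic.* Consider a complete unit-speed geodesic, with parameter $\tau$, that misses the origin. Orient it so that $\dot\alpha>0$, and let $\psi\in(0,\pi)$ be its angle with $\partial_r$. The geodesic equations are

$$
\dot r=\cos\psi,\qquad G\dot\alpha=\sin\psi,\qquad\dot\psi=-G_r\dot\alpha.
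$$

Thus $(r^2/2)''=\cos^2\psi+r(G_r/G)\sin^2\psi\ge1/2$. Place the unique minimum $r_0$ of $r$ at $\tau=0$. Since $(\log\sin\psi)'=-(G_r/G)\dot r$, (D.3) yields

$$
r^2\ge r_0^2+\frac{\tau^2}2,\qquad\frac{r_0}{\Lambda r}\le\frac{\bar G(r_0)}{\bar G(r)}\le\sin\psi\le\Big(\frac{r_0}r\Big)^{1/2}. \tag{D.4}
$$

The geodesic visits the sector during at most one time interval. Indeed, between two visits $\alpha$ would increase by $2\pi-4\alpha_0$ with $G_r\ge1$, and $\psi$ would fall by more than $\pi$. During the visit, $\psi$ falls by at most $4\alpha_0\Lambda<\pi/2$.

Put $r_*=\max(1,r_0)$. Two arcs of the geodesic satisfy $2r_*\le r\le3r_*$, and each has length at least $r_*$. By (D.4), $\psi\ge3\pi/4$ on one arc and $\psi\le\pi/4$ on the other. Hence at least one of these arcs misses the sector. This conclusion and the first inequality in (D.4) also hold for geodesics through the origin, with $r_0=0$.

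*Step 2: negative curvature dominates.* We show that, along every complete geodesic,

$$
\int\varkappa_-\,d\tau\ge4\int\varkappa_+\,d\tau. \tag{D.5}
$$

On the arc that misses the sector, $\varkappa_-=(\Lambda-1)\eta/\bar G$.

Suppose first that $r_0<1$. By (D.2) and (D.4),

$$
\int\varkappa_+\,d\tau\le\gamma\int_{\mathbb R}\min(1,2/\tau^2)\,d\tau<6\gamma.
$$

For $2\le r\le3$, we have $\eta\ge\gamma/4$ and $r-A=\int_1^r(r-t)\eta(t)\,dt\le4\gamma$, so $\bar G<4$. Thus $\int\varkappa_-\,d\tau\ge599\gamma/16>24\gamma$.

Suppose next that $r_0\ge1$. Substituting $d\tau=G\,d\alpha/\sin\psi$ on the single visit to the sector gives

$$
\int\varkappa_+\,d\tau\le\int_{\rm visit}\frac{\eta}{\sin\psi}\,d\alpha\le8\alpha_0\Lambda\gamma\,r_0^{-1-\gamma}<\frac{\gamma}{200}\,r_0^{-1-\gamma}.
$$

The arc outside the sector gives

$$
\int\varkappa_-\,d\tau\ge r_0\,\frac{\Lambda-1}\Lambda\,\gamma(3r_0)^{-2-\gamma}>\frac\gamma{10}\,r_0^{-1-\gamma}.
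$$

This proves (D.5).

*Step 3: the index form.* Let $j$ be a compactly supported Lipschitz function of $\tau$, and put $\tilde j=j-j(0)$. Then

$$
\tfrac12j(0)^2-\tilde j^{\,2}\le j^2\le2j(0)^2+2\tilde j^{\,2}.
$$

By (D.5), the terms involving $j(0)^2$ make a nonpositive total contribution to the resulting upper bound for $\int\varkappa j^2$. Using (D.2), (D.4) and Hardy's inequality, we obtain

$$
\int\varkappa j^2\,d\tau\le2\int|\varkappa|\,\tilde j^{\,2}\,d\tau\le4\Lambda\gamma\int\frac{\tilde j^{\,2}}{\tau^2}\,d\tau\le16\Lambda\gamma\int(j')^2\,d\tau.
$$

A nonzero normal Jacobi field vanishing at two points, extended by zero outside them, would satisfy $\int\varkappa j^2=\int(j')^2>0$. This is impossible because $16\Lambda\gamma<1$. ∎

### D.2 Proof of Theorem 4.3

*Step 1: choice of manifold.* Choose $\vartheta$ in Proposition D.1 so that, on $[0,\alpha_0]$,

$$
\vartheta(\alpha)=n^{-\alpha/\alpha_0}\quad\text{for part (a)},\qquad\vartheta(\alpha)=1/k\quad\text{for part (b)}.
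$$

Multiply all lengths on the surface by $\lambda>0$, take its Riemannian product with $\mathbb R^{d-2}$, and let $x$ be the origin. The injectivity radius remains infinite. At a point whose surface component has polar coordinates $(r,\alpha)$ in the rescaled metric,

$$
\theta_x=\vartheta(\alpha)+\{1-\vartheta(\alpha)\}\frac{A(r/\lambda)}{r/\lambda}. \tag{D.6}
$$

Thus $\theta_x\le\Lambda$ everywhere, and $\theta_x\ge1$ outside the sector. In particular, $(\mathcal M,x)\in\mathfrak M_d$, and the constant design density $f$ lies between two positive dimensional constants. Choose $\lambda$ so small that the fraction in (D.6) is at most $1/n$ whenever $r\ge n^{-1/d}/8$. In part (a), none of these choices depends on $h$.

Now let $3\le k\le n$. The interval

$$
\mathcal I=\{\alpha\in[0,\alpha_0]:1/k\le\vartheta(\alpha)\le e/k\}
$$

has length $\alpha_0/\log n$ in part (a) and $\alpha_0$ in part (b). It suffices to bound the risk below by $c|\mathcal I|$.

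Let $\mathcal V$ consist of the vectors $t\xi$ with $1/4\le t\le1/2$, where $\xi$ is a unit vector whose surface component has norm at least $1/2$ and angle in $\mathcal I$. Write $\Theta(v)=\theta_x\{\mathrm{Exp}_x(hv)\}$. On the unit ball, $v_i$ has density $fh^d\Theta$. By (D.6),

$$
1/k\le\Theta\le4/k\quad\text{on }\mathcal V. \tag{D.7}
$$

For any polynomial $P$ of degree at most $s$, equivalence of norms in one variable gives $\int_{1/4}^{1/2}P(t\xi)^2t^{d-1}dt\ge cP(0)^2$. Integrating over $\xi$ yields

$$
\int_{\mathcal V}P(v)^2\,dv\ge c|\mathcal I|\,P(0)^2. \tag{D.8}
$$

*Step 2: leave-one-out moment matrices.* Let $\mathbf H_{-i}$ be the matrix in (3.2) with observation $i$ omitted. Fix a ball $\mathcal U\subset\{\|v\|\le1/2\}$ lying outside the sector, so that $\Theta\ge1$ on $\mathcal U$. The contribution to $\mathbf H_{-i}$ from observations with $v_j\in\mathcal U$ has mean

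$$
(n-1)fh^d\int_{\mathcal U}K(\|v\|)\,a(v)a(v)^\top dv\succeq2c_2k\mathbf I
$$

for some $c_2>0$, and its entries have variances $O(k)$. The remaining contribution is positive semidefinite. The correction cancels $\Theta$ in expectation, so $\mathbb E\operatorname{tr}\mathbf H_{-i}\le Ck$.

By the Chebyshev and Markov inequalities, there are $C_2$ and $k_0\ge3$ such that, for $k\ge k_0$, the event

$$
\mathcal E_i=\{c_2k\mathbf I\preceq\mathbf H_{-i}\preceq C_2k\mathbf I\}
$$

has probability at least $1/2$. This event is independent of $X_i$.

*Step 3: large weights.* On $\mathcal E_i$, the polynomial $P_i(v)=e_1^\top\mathbf H_{-i}^{-1}a(v)$ satisfies $P_i(0)\ge1/(C_2k)$. If also $v_i\in\mathcal V$, then $\mathcal L_i\le k$ by (D.7). The Sherman–Morrison formula gives

$$
|w_i|=\frac{\mathcal L_i|P_i(v_i)|}{1+\mathcal L_i\,a(v_i)^\top\mathbf H_{-i}^{-1}a(v_i)}\ge c\,\frac{|P_i(v_i)|}{\Theta(v_i)}.
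$$

Let $R$ be the sum of $w_i^2$ over the indices for which $\mathcal E_i$ holds and $v_i\in\mathcal V$. Conditioning on the other observations and using (D.7) and (D.8),

$$
\mathbb ER\ge c\,nh^d\,\mathbb E\Big[1_{\mathcal E_1}\int_{\mathcal V}\frac{P_1(v)^2}{\Theta(v)}\,dv\Big]\ge c\,k\cdot k\cdot\frac{|\mathcal I|}{k^2}=c|\mathcal I|.
$$

The variable $R$ is also bounded. If $R>0$, then $\mathbf H\succeq c_2k\mathbf I$, and

$$
R\le k\sum_i\mathcal L_i\{e_1^\top\mathbf H^{-1}a(v_i)\}^2=k\,e_1^\top\mathbf H^{-1}e_1\le1/c_2.
$$

*Step 4: the risk.* When $\mathbf H$ is invertible, the weights sum to one. Hence $\hat m_{h,s}(x)$ is the projection of $W=\sum_iw_iY_i$ onto $[-1,1]$. Given the predictors, $W$ has second moment $\|w\|_2^2$ and fourth moment at most $3\|w\|_2^4$. By the Paley–Zygmund inequality, $W^2\ge\|w\|_2^2/2$ with conditional probability at least $1/12$. Therefore

$$
\mathbb E[\hat m_{h,s}(x)^2\mid X_1,\dots,X_n]\ge\tfrac1{24}\min(1,\|w\|_2^2)\ge cR.
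$$

When $\mathbf H$ is singular, $R=0$. Taking expectations gives the lower bound $c|\mathcal I|$, which proves both parts. ∎
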